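# A $T^{4/7}$ Lower Bound for Oracle-Efficient Multiclass Classification using Bandit and Diluted Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online multiclass classification when the classifiers can be accessed only through an offline optimization oracle. In each round the learner predicts $m$ of $k$ labels and is told only whether the true label is among them. The case $m=1$ is ordinary bandit feedback. For a class of $N$ classifiers, regret of order $\sqrt{T\log N}$ is attainable by enumerating the class. We show that it is not attainable oracle-efficiently, even if the whole sequence of examples is known in advance. For all $k\ge3$, $1\le m<k$ and $\eta>0$, every learner that makes $Q$ oracle calls has regret $\Omega(T^{4/7-\eta}/m)$ against an adaptive adversary, on a class with $\log N\le \operatorname{polylog}(T)\log(QT)$. The bound is unconditional. With full label feedback, the same protocol admits oracle-efficient $\sqrt T$ regret.

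## 1 Introduction

In classification with bandit feedback [Kakade et al., 2008], the learner observes only whether its prediction was correct. Batra and Manwani [2021] introduced diluted bandit feedback, in which the learner predicts a set of $m$ labels and observes whether the set contains the true one. They gave an $\mathcal O(T^{1-1/(m+2)})$ mistake bound for linear classifiers. The question behind both papers is whether an efficient learner with such weak supervision can match the rates available with full supervision.

Without the requirement of efficiency, it can match them in $T$. Treating each label set as an action, Exp4 [Auer et al., 2002] has regret $\mathcal O(\sqrt{T\log N})$ for fixed $k$ and $m$, but it keeps a weight for each of the $N$ classifiers. For a general class, the standard notion of efficiency allows $\operatorname{poly}(T,\log N)$ calls to an oracle that solves offline weighted classification.

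Such an oracle is insufficient when the examples are chosen adversarially online, even with full feedback [Hazan and Koren, 2016]. Work on adversarial labels has therefore concentrated on two settings. In the first, the examples are i.i.d. In the second, called *transductive* [Kakade and Kalai, 2005], they are known in advance. With full feedback, both admit oracle-efficient $\sqrt T$ regret [Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012; Buzaglo and Hazan, 2026].

With bandit feedback, Rakhlin and Sridharan [2016] obtained $T^{3/4}$ in both settings. Syrgkanis et al. [2016] improved this to $T^{2/3}$ and asked whether $\sqrt T$ is possible. Banihashem et al. [2023] improved the dependence on the number of actions in the i.i.d. setting, and posed the question again for an online adversary. Banihashem and Hajiaghayi [2026] recently attained $\sqrt T$, up to logarithms, for i.i.d. examples.

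We show that in the transductive setting, against an adaptive adversary, the answer is no. The table gives the dependence on $T$, up to factors polynomial in $\log N$ and $\log T$.

| Feedback | Examples | Access to the class | Regret |
|---|---|---|---|
| bandit | arbitrary | enumeration | $\sqrt T$ |
| full | known in advance | oracle | $\sqrt T$ |
| bandit | i.i.d. | oracle | $\sqrt T$ |
| bandit | known in advance | oracle | at most $T^{2/3}$; **at least $T^{4/7-\eta}$ (this paper)** |

The contributions are as follows.

- We prove a $T^{4/7-\eta}$ regret lower bound for every $k\ge3$ and $1\le m<k$. As far as we know, it is the first lower bound above $\sqrt T$ in this setting. The case $k=3$, $m=1$ is a contextual bandit problem with three actions and binary costs.
- The bound allows unlimited computation. Against polynomially many oracle calls, it already holds with $\log N=\operatorname{polylog}T$.
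- We construct a class with $\log N=\operatorname{polylog}T$ that hides polynomially many successive secrets from an exact optimization oracle, although the learner may place arbitrary weights on every example.

The closest earlier lower bounds are those of Hazan and Koren [2016] and Haghtalab et al. [2022]. From the former we take the idea of hiding a sequence of good experts from the oracle. Those bounds concern full feedback on domains larger than the learner's running time. Here the domain has only $T$ points, and the full feedback problem is easy.

## 2 Problem Setting: Diluted Bandit Feedback with an Optimization Oracle

There are $k$ labels, and a *list* is a set of $m$ labels. The learner knows the $T$ distinct examples and their order, so we identify the example of round $t$ with $t\in[T]$. A classifier $\pi$ assigns a list $\pi(t)$ to each $t$. Let $\Pi$ be a class of $N$ classifiers.

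In round $t$ the adversary chooses a label $y^t$ and the learner simultaneously chooses a list $\tilde Y^t$. Both may randomize, and the adversary may use the lists and labels of earlier rounds. The learner observes only $\mathbb I\{y^t\in\tilde Y^t\}$. Its regret is

$$
\mathrm{Reg}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\Big(\mathbb I\{y^t\in\pi(t)\}-\mathbb I\{y^t\in\tilde Y^t\}\Big).\tag{1}
$$

A lower bound on (1) also holds with the maximum inside the expectation.

**Definition 1 (Optimization Oracle).** A query $w$ assigns a real weight $w(t,A)$ to every round $t$ and list $A$. The oracle returns the whole table $(\pi(1),\dots,\pi(T))$ of a classifier $\pi\in\Pi$ maximizing $w(\pi)=\sum_t w(t,\pi(t))$. Ties are broken by a fixed order on $\Pi$. A *$Q$-query learner* accesses $\Pi$ only through this oracle, and makes at most $Q$ queries in total, at times of its choice.

This oracle can simulate the value and argmax oracles used in the work cited above. We place no other limit on the learner.

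## 3 Proposed Construction

To isolate the role of the feedback, we first consider the full information problem.

### 3.1 A Full Information Baseline

The following is the random playout argument of Rakhlin et al. [2012], written for lists.

**Proposition 2.** If $y^t$ is revealed after each round, there is a $kT$-query learner with $\mathrm{Reg}\le2\sqrt{2mT\ln N}$ for every class and every adversary.

Our hard instance works as follows. Time is cut into $J$ windows, and each window contains one *cell* of rounds for each of $M$ groups. A safe list is always available. In each cell one of two other lists is as good as the safe list, and the other is bad. Which is which is a hidden sign. In the cells of one special group, the good list has a small bonus $\varepsilon$, which the adversary withdraws for the rest of the cell once the learner tests it.

Because the sign is hidden, each test costs a constant. Testing every cell costs about $JM$. Finding the special group costs about $M/\varepsilon^2$. Ignoring it costs about $\varepsilon T/M$.

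The difficulty is that $\Pi$ must contain a classifier that is right in every cell of its group, so the oracle might reveal the signs. We can prevent this when $M$ is slightly larger than $J$. With $M\approx J\approx T^{2/7}$ and $\varepsilon\approx J^{-1/2}$, all three costs are about $T^{4/7}$.

### 3.2 The Class of Classifiers

Our classifiers use only three lists $A_0,A_1,A_2$, specified in Section 3.4. We therefore treat a classifier as a string in $\mathbb Z_3^T$ and write $w(t,e)$ for $w(t,A_e)$. Given integers $h\ge1$, $B\ge2$ and $Q\ge1$, put

$$
\begin{gathered}
D=25000\,hB,\qquad J=B^h,\qquad M=D^h,\qquad p=\frac1{3D-2},\\
b=\tfrac13\lfloor T/J\rfloor\,p^h,\qquad \lambda=\lceil\ln(8QT^2)\rceil,\qquad n_0=\lceil7T^2e^{6000\lambda}\rceil .
\end{gathered}\tag{2}
$$

We assume $b\ge32$, which implies $JM\le T$. Note that $\ln n_0\le6001\lambda$.

Split $[T]$ into $J$ consecutive *windows*, each of at least $\lfloor T/J\rfloor$ rounds. Regard them as the leaves of a complete $B$-ary tree of depth $h$. A node at depth $\ell$ is an *interval of level $\ell$*. The later siblings of window $j$ and of its ancestors partition the rounds after window $j$. We call them the *pending intervals* of $j$. There are at most $h(B-1)$ of them. A *group* is a vector $\beta\in[D]^h$.

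Draw the following objects independently.

- For each $t\in[T]$ and $\ell\in[h]$, a digit $a_\ell(t)\in[D]\cup\{*_1,*_2\}$. Each element of $[D]$ has probability $p$, and each star has probability $(D-1)p$.
- For each $t$, a uniform symbol $r(t)\in\mathbb Z_3$.
- For each window $j$ and group $\beta$, a uniform sign $c(j,\beta)\in\{\pm1\}$.
- For each interval $I$ of level at least one, a *codebook* $C_I$ of $n_0$ independent uniform strings in $\mathbb Z_3^I$.

For $v\in\mathbb Z_3$, define the *filter* $\phi^\ell_\beta(t,v)$ as follows. If $a_i(t)=\beta_i$ for all $i\le\ell$, its value is $v$. Otherwise, take the first $i$ with $a_i(t)\ne\beta_i$. The value is $e$ if $a_i(t)=*_e$, and $0$ if $a_i(t)\in[D]$. The probabilities were chosen so that, given a first mismatch at level $i$, the value is uniform on $\mathbb Z_3$.

**Definition 3 (The Class $\Pi$).** A classifier of *stage* $j\in[J]$ is specified by a group $\beta$, a sign $s$, and the position of a codeword $z_I$ in $C_I$ for each pending interval $I$ of $j$. It is given by

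$$
\pi(t)=\begin{cases}
\phi^h_\beta\big(t,\ c(j',\beta)\,r(t)\big)&\text{if $t$ is in window }j'<j,\\
\phi^h_\beta\big(t,\ s\,r(t)\big)&\text{if $t$ is in window }j,\\
\phi^{\ell-1}_\beta\big(t,\ z_I(t)\big)&\text{if $t$ is in a pending interval $I$ of level }\ell .
\end{cases}
$$

Let $\Pi_j$ be the set of these classifiers, and let $\Pi=\bigcup_j\Pi_j$. The oracle breaks ties by lowest stage, and then by a fixed order on specifications.

Counting specifications gives $N\le2JMn_0^{h(B-1)}$, so

$$
\ln N\le6002\,hB\lambda.\tag{3}
$$

The *cell* $(j,\beta)$ consists of the rounds $t$ in window $j$ with $(a_1(t),\dots,a_h(t))=\beta$ and $r(t)\ne0$. Its *good symbol* at round $t$ is $g(t)=c(j,\beta)r(t)\in\{1,2\}$. A round in no cell is *neutral*.

Let $\pi_\beta$ be the classifier of stage $J$ with group $\beta$ and sign $c(J,\beta)$. It predicts the good symbol in all cells of group $\beta$, and predicts $0$ in all other cells.

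### 3.3 The Oracle Does Not Reveal Later Stages

The key fact is that a large amount of freedom on a sparse random set is worth less than a small amount of freedom everywhere, for every choice of weights.

**Lemma 4.** Let $U$ be finite, let $w:U\times\mathbb Z_3\to\mathbb R$, and write $w(z)=\sum_{t\in U}w(t,z_t)$. Let $\lambda,n\ge1$ be integers and let $p>0$ satisfy $8p(\lambda+\ln n)\le\lambda$. Let $S$ contain each element of $U$ independently with probability $p$. Let $f_1,\dots,f_n$ be random strings that agree outside $S$, each uniform on $\mathbb Z_3^U$ conditionally on $S$. Then there is a number $\tau$, depending only on $w$ and $\lambda$, such that

$$
\mathbb P_{z\text{ uniform}}\big(w(z)\ge\tau\big)\ge e^{-6000\lambda}
\qquad\text{and}\qquad
\mathbb P\big(\max_i w(f_i)>\tau\big)\le4e^{-\lambda}.
$$

Call an interval *open at stage $j$* if its first window is at most $j$. Let $\mathcal F_j$ be generated by:

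- all the signs;
- the digits $a_\ell(t)$ for which the level-$\ell$ interval containing $t$ is open;
- the symbols $r(t)$ in open windows;
- the codebooks $C_I$ for which the parent of $I$ is open;
- the private coins of the learner and the adversary, which are independent of the construction.

The classes $\Pi_1,\dots,\Pi_j$ are $\mathcal F_j$-measurable. They involve no sign from window $j$ or later.

**Lemma 5.** There is an event $\mathcal E$ of probability at least $1-2Te^{-T^2}$ such that, for every $j<J$ and every $\mathcal F_j$-measurable query $w$,

$$
\mathbb P\Big(\mathcal E\cap\Big\{\max_{\pi\in\Pi_{j+1}}w(\pi)>\max_{\pi\in\Pi_j}w(\pi)\Big\}\Big)\le4Me^{-\lambda}.
$$

### 3.4 The Adversary

Name three of the labels $0,1,2$ and identify them with $\mathbb Z_3$. There are two cases.

- **Case 1 ($k\ge m+2$).** Choose $m-1$ other labels as *fillers*. Let $A_e$ consist of $e$ and the fillers, and let $u=1/(3m+2)$. Any remaining labels never occur.
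- **Case 2 ($k=m+1$).** The other $m-2$ labels are fillers. Let $A_e$ consist of all labels except $e$, and let $u=1/(3m-2)$.

Each filler has probability $3u$ in every round. The other probabilities are given below, where $g$ is the good symbol and $\theta\in[0,1/2]$ is a *bonus*.

| | Neutral round: each of $0,1,2$ | Cell: label $0$ | Cell: label $g$ | Cell: label $-g$ |
|---|---|---|---|---|
| Case 1 | $5u/3$ | $2u$ | $(2+\theta)u$ | $(1-\theta)u$ |
| Case 2 | $4u/3$ | $u$ | $(1-\theta)u$ | $(2+\theta)u$ |

The *value* of a list is the probability that it contains the label.

**Lemma 6.**

1. In a neutral round, $A_0,A_1,A_2$ have equal value, and no list has a larger value.
2. In a cell, the value of $A_0$ does not depend on $g$ or $\theta$, and the value of $A_g$ exceeds it by $\theta u$. If $\theta=0$, no list has a larger value than $A_0$.
3. Averaged over uniform $g\in\{1,2\}$, every list other than $A_0$ has value at least $u/2$ below that of $A_0$.
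4. The KL divergence of the label law with bonus $0$ from the law with bonus $\theta$ is at most $\theta^2$.

A *probe* of a cell is the first round of that cell in which the learner predicts a list other than $A_0$. Each cell is probed at most once.

> **Algorithm 1: The adversary with special group $\beta$**
>
> Set $\varepsilon=1/(2\sqrt J)$. For $t=1,\dots,T$:
>
> 1. If $t$ is neutral, draw $y^t$ from the neutral law.
> 2. If $t$ lies in a cell of group $\beta$ that was not probed before round $t$, draw $y^t$ with good symbol $g(t)$ and bonus $\varepsilon$.
> 3. Otherwise, draw $y^t$ with good symbol $g(t)$ and bonus $0$.

## 4 Regret Lower Bound Analysis

We first replace the oracle by one that cannot know the current signs. In the *restricted game*, a query made before a prediction in window $j$ is answered by maximizing over $\Pi_1\cup\dots\cup\Pi_j$ only. Here $j$ is the window of the next prediction.

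**Lemma 7.** For every $Q$-query learner and every special group, the true game and the restricted game, run with the same randomness, coincide with probability at least $1-1/T$.

The main theorem follows from a change of measure in the restricted game.

**Theorem 8.** Let $k\ge3$ and $1\le m<k$, and let the parameters (2) satisfy $b\ge32$. For every $Q$-query learner there are a class $\Pi$ with $\ln N\le6002\,hB\lambda$ and an adversary such that

$$
\mathrm{Reg}\ \ge\ \frac{\min\{JM,\ b\sqrt J\}}{64(3m+2)}-2 .
$$

We now choose the parameters.

**Corollary 9.** For every $\eta\in(0,1/4)$ there are constants $C$ and $T_0$ with the following property. Let $T\ge T_0$, $Q\ge1$, $k\ge3$ and $1\le m<k$. For every $Q$-query learner there are a class and an adversary with

$$
\ln N\le(\ln T)^C\ln(QT)\qquad\text{and}\qquad \mathrm{Reg}\ge\frac{T^{4/7-\eta}}m-2 .
$$

**Corollary 10.** Fix $k\ge3$, $1\le m<k$ and $\alpha<4/7$. No learner that is given an upper bound $\bar N$ on the class size and makes $\operatorname{poly}(T,\log\bar N)$ oracle calls can guarantee regret $T^\alpha\operatorname{poly}(\log\bar N,\log T)$.

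The condition $k\ge3$ is necessary. With two labels the feedback reveals the label, and Proposition 2 applies.

## 5 Conclusion

On a known sequence of examples, bandit feedback alone permits $\sqrt T$ regret, and so does oracle access alone. Together they force regret $T^{4/7-\eta}$, for ordinary bandit feedback and for every fixed degree of dilution.

Two questions are not settled here. We do not close the gap to the $T^{2/3}$ upper bound of Syrgkanis et al. [2016]. Their bound is stated for costs fixed in advance, but its round-by-round proof also bounds (1) for adaptive adversaries. Also, our adversary reacts to the learner's earlier predictions, so the lower bound does not cover labels fixed in advance.

# Supplementary Material

## 6 Proof of Proposition 2

Let $\xi_{s,a}$ be independent uniform signs, and put

$$
V_t=\max_{\pi\in\Pi}\Big[\sum_{s\le t}\mathbb I\{y^s\in\pi(s)\}+2\sum_{s>t}\sum_{a\in\pi(s)}\xi_{s,a}\Big].
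$$

In round $t$, draw fresh signs for $s>t$. For each label $y$, use one query to compute the value $v(y)$ that $V_t$ takes if $y^t=y$. Draw $\tilde Y^t$ from a law minimizing $\max_y[v(y)-\mathbb P(y\in\tilde Y^t)]$.

Write $v(y)=\max_\pi[\Phi_\pi+\mathbb I\{y\in\pi(t)\}]$. By the minimax theorem, there is a label distribution $P$ for which the minimum equals

$$
\mathbb E_{y\sim P}\,v(y)-\max_A P(A)\ \le\ \mathbb E_{y\sim P}\max_\pi\big[\Phi_\pi+\mathbb I\{y\in\pi(t)\}-P(\pi(t))\big].
$$

Symmetrization bounds this by $\mathbb E\max_\pi[\Phi_\pi+2\xi_{t,y}\mathbb I\{y\in\pi(t)\}]$. By Jensen's inequality, adding the remaining signs $\xi_{t,a}$ can only increase the expectation.

Given the past, $y^t$ is independent of the fresh signs. Hence $\mathbb EV_t-\mathbb P(y^t\in\tilde Y^t)\le\mathbb EV_{t-1}$. Summing over $t$ and applying Massart's lemma gives $\mathrm{Reg}\le\mathbb EV_0\le2\sqrt{2mT\ln N}$. ∎

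## 7 Proof of Lemma 4

We separate the largest weights from the rest, as Montgomery-Smith [1990] does for Rademacher sums.

Subtracting constants, assume $\sum_ew(t,e)=0$ for each $t$. Let $\rho_t=\max_ew(t,e)-\min_ew(t,e)$, so that $|w(t,e)|\le\rho_t$. Number the coordinates so that $\rho_1\ge\rho_2\ge\cdots$. We may append coordinates of weight zero, extending $S$ and the strings with independent randomness, so that all indices below exist. Put

$$
L=1200\lambda,\qquad W=\sum_{t\le L}\max_ew(t,e),\qquad \sigma^2=\sum_{t>2L}\rho_t^2,\qquad \tau=W+\frac{\sqrt L\,\sigma}{17}.
$$

**A uniform string reaches $\tau$.** With probability at least $3^{-L}$, the first $L$ coordinates contribute $W$.

Split the coordinates $t>L$ into $L$ classes by their residue modulo $L$. By monotonicity, each class has $\sum\rho_t^2\ge\sigma^2/L$. Let $Y$ be the contribution of one class. The variance $v_t$ of $w(t,z_t)$ is at least $\rho_t^2/6$, and its fourth moment is at most $3v_t^2$. Therefore

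$$
\mathbb EY^2\ge\frac{\sigma^2}{6L},\qquad \mathbb EY^4\le3(\mathbb EY^2)^2 .
$$

Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sqrt{\mathbb EY^2/12}$. By the Paley–Zygmund inequality, with probability at least $1/48$,

$$
Y\ge\tfrac12\mathbb EY_+\ge\frac{\sigma}{17\sqrt L}.
$$

This also holds if $Y$ is identically zero. By independence, $\mathbb P(w(z)\ge\tau)\ge144^{-L}\ge e^{-6000\lambda}$.

**The strings $f_i$ stay below $\tau$.** Let $\Gamma=\sqrt L\rho_L+\sigma$, so that $\sum_{t>L}\rho_t^2\le\Gamma^2$. The hypothesis implies $p\le1/8$. Each of the following four steps fails with probability at most $e^{-\lambda}$.

1. Count the coordinates $t\le L$ that lie outside $S$ and at which the common symbol equals a fixed minimizer of $w(t,\cdot)$. The count is binomial with mean at least $7L/24$. By Hoeffding's inequality it is at least $L/5$. Thus the first $L$ coordinates contribute at most $W-L\rho_L/5$ to every $w(f_i)$.

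2. The coordinates $t>L$ outside $S$ contribute the same amount to every $w(f_i)$. By Hoeffding's inequality conditionally on $S$, this amount is at most $\sqrt\lambda\,\Gamma$.

3. List the elements of $S$ beyond $L$ as $t_1<t_2<\cdots$, and let $q=\lfloor1/(8p)\rfloor\ge1/(16p)$. For every $x\ge1$,
$$
\mathbb P(t_x\text{ exists and }t_x\le L+xq)\le\binom{xq}xp^x\le(e/8)^x\le e^{-x}.
$$
Summing over $x>\lambda$, we may assume that $t_x>L+xq$ for all such $x$. By monotonicity,
$$
\sum_{x>\lambda}\rho_{t_x}^2\le\frac1q\sum_{t>L}\rho_t^2\le16p\,\Gamma^2 .
$$

4. Condition on such an $S$. The coordinates $t_x$ with $x\le\lambda$ contribute at most $\lambda\rho_L$. For a fixed $i$, Hoeffding's inequality shows that the others contribute more than $\sqrt\lambda\,\Gamma$ with probability at most $e^{-\lambda/(8p)}\le e^{-\lambda}/n$. Take a union bound over $i$.

Outside these failures, every $i$ satisfies

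$$
w(f_i)\le W-\frac{L\rho_L}5+\lambda\rho_L+2\sqrt\lambda\,\Gamma
=W+\big(2\sqrt{1200}-239\big)\lambda\rho_L+2\sqrt\lambda\,\sigma\le\tau,
$$

because $2\sqrt{1200}<239$ and $\sqrt{1200}/17>2$. ∎

## 8 Proof of Lemma 5

**The event $\mathcal E$.** Let $\mathcal E$ be the event that every codebook $C_I$ meets every set of the form

$$
\Big\{z\in\mathbb Z_3^I:\ \sum_{t\in I}w(t,z_t)\ge\tau\Big\}
$$

whose uniform probability is at least $e^{-6000\lambda}$. These sets are traces of halfspaces in dimension at most $3T$ on at most $3^T$ points. By the Sauer–Shelah lemma, there are at most $(3^T+1)^{3T+1}\le e^{6T^2}$ of them. A codebook misses a given one with probability at most $e^{-7T^2}$. There are at most $2T$ codebooks, so $\mathbb P(\mathcal E)\ge1-2Te^{-T^2}$.

**Comparing consecutive stages.** Condition on $\mathcal F_j$, which fixes $w$, and fix a group $\beta$. Let $I$ be the largest interval that starts with window $j+1$, and let $\ell\ge1$ be its level. Then $I$ is a pending interval of $j$. The other pending intervals of $j$ are exactly the pending intervals of $j+1$ that lie outside $I$. Put

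$$
U=\{t\in I:\ a_i(t)=\beta_i\text{ for all }i<\ell\},\qquad S=\{t\in U:\ a_\ell(t)=\beta_\ell\}.
$$

The set $U$ is $\mathcal F_j$-measurable, because the parent of $I$ is open.

Let $\pi'\in\Pi_{j+1}$ have group $\beta$. For $z\in C_I$, let $\pi_z\in\Pi_j$ have group $\beta$, sign $c(j,\beta)$, codeword $z$ on $I$, and the codewords of $\pi'$ on its other pending intervals. By Definition 3, $\pi_z$ and $\pi'$ agree outside $I$. They also agree on $I\setminus U$, where both filters stop at the same level, smaller than $\ell$. On $U$ we have $\pi_z=z$. It therefore suffices to find a codeword whose weight on $U$ is at least that of every such $\pi'$.

**Applying Lemma 4.** The restriction of $\pi'$ to $U$ is specified by a sign and by codeword positions for the pending intervals inside $I$. Let $f_1,\dots,f_n$ be the resulting strings, where $n\le2n_0^{h(B-1)}\le n_0^{hB}$.

The interval $I$ is not open at stage $j$. Hence the following objects are independent of $\mathcal F_j$: the digits $a_i(t)$ with $t\in I$ and $i\ge\ell$, the symbols $r(t)$ in window $j+1$, and the codebooks of intervals strictly inside $I$. This has three consequences.

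- The set $S$ contains each element of $U$ independently with probability $p$.
- Outside $S$, every filter stops at level $\ell$. The strings $f_i$ agree there, and given $S$ their entries are independent and uniform.
- On $S$, each entry of a fixed $f_i$ is a fresh uniform symbol passed through zero or more further filter levels. Each level preserves the uniform law. Different coordinates use independent variables.

Thus each $f_i$ is uniform conditionally on $S$. Moreover,

$$
8p(\lambda+\ln n)\le\frac4D\cdot6002\,hB\lambda\le\lambda .
$$

By Lemma 4, all $f_i$ have weight at most $\tau$ on $U$, except with probability $4e^{-\lambda}$. On $\mathcal E$, some $z\in C_I$ has weight at least $\tau$ on $U$. A union bound over the $M$ groups completes the proof. ∎

## 9 Proof of Lemma 6

Parts 1 and 2 can be read from the table.

For part 3, averaging over $g$ gives probability $3u/2$ to each of the labels $1$ and $2$. In Case 1, every label in $A_0$ has probability at least $2u$, and every other label has probability at most $3u/2$. In Case 2, the list $A_0$ omits a label of probability $u$, and every other list omits a label of probability at least $3u/2$.

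For part 4, bound the KL divergence by the $\chi^2$ divergence. In both cases this gives

$$
\theta^2u\Big(\frac1{2+\theta}+\frac1{1-\theta}\Big)\le\frac52\theta^2u\le\theta^2,
$$

since $u\le1/4$. ∎

## 10 Proof of Lemma 7

In the restricted game, everything that happens up to the end of window $j$ is $\mathcal F_j$-measurable. For $i\le Q$ and $j<J$, let $w_{i,j}$ be the $i$-th query if it is made before the last prediction of window $j$, and zero otherwise. Then $w_{i,j}$ is $\mathcal F_j$-measurable.

Apply Lemma 5 to all pairs $(i,j)$. The total failure probability is at most

$$
4QJMe^{-\lambda}+2Te^{-T^2}\le\frac1{2T}+2Te^{-T^2}\le\frac1T .
$$

Outside this event, each query $w$ made in window $j$ satisfies

$$
\max_{\Pi_j}w\ge\max_{\Pi_{j+1}}w\ge\dots\ge\max_{\Pi_J}w .
$$

Ties are broken by lowest stage, so the true oracle gives the same answer as the restricted one. By induction over the steps of the game, the two games coincide. ∎

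## 11 Proof of Theorem 8

We work in the restricted game, with the class drawn at random. Let $\mathbb P_\beta$ be its law with special group $\beta$, and let $\mathbb P_0$ be its law when all bonuses are zero. Let $X_\beta$ be the number of probed cells of group $\beta$, and let $X=\sum_\beta X_\beta$. Put

$$
R_\beta=\mathbb E_\beta\sum_{t=1}^T\Big(\mathbb I\{y^t\in\pi_\beta(t)\}-\mathbb I\{y^t\in\tilde Y^t\}\Big).
$$

**Probes are costly.** Suppose round $t$ lies in a cell that has not yet been probed. Condition on the learner's coins, on its observations so far, and on the whole construction except the sign of this cell. That sign is still uniform. Indeed, the restricted oracle has not used it, other rounds have label laws that do not involve it, and within the cell the learner has only played $A_0$, whose value does not depend on it.

So $g(t)$ is uniform on $\{1,2\}$. By Lemma 6(3), a probe loses at least $u/2$ in conditional expectation relative to $A_0$. In every round that is not a probe, the learner either plays $A_0$ or faces a law for which $A_0$ is optimal.

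The classifier $\pi_\beta$ gains $\varepsilon u$ over $A_0$ in each round with a bonus, and has the same value as $A_0$ otherwise. Let $Z_\beta$ be the total size of the cells of group $\beta$ that are never probed. Then

$$
R_\beta\ge\mathbb E_\beta\Big[\frac u2X+\varepsilon uZ_\beta\Big].\tag{4}
$$

**Most cells are large.** The size of a cell is binomial with mean at least $\lfloor T/J\rfloor\cdot\frac23p^h=2b$. By Chebyshev's inequality, it is smaller than $b$ with probability at most $2/b\le1/16$. Let $\mathcal S_\beta$ be the event that more than $J/4$ cells of group $\beta$ are smaller than $b$. Markov's inequality gives $\mathbb P_\beta(\mathcal S_\beta)\le1/4$.

**Few probes cannot find the special group.** This step follows the change of measure of Auer et al. [2002]. Let $G=\lfloor JM/16\rfloor$ and

$$
\mathcal D_\beta=\{X\le G\text{ and }X_\beta\ge J/2\}.
$$

Consider the learner that follows the original one until it has made $G$ probes, and then always plays $A_0$. Denote its laws by primes. On $\{X\le G\}$ the two learners make the same probes, so $\mathbb P_\beta(\mathcal D_\beta)\le\mathbb P'_\beta(X_\beta\ge J/2)$.

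Compare the joint laws of the construction, the learner's coins and the feedback bits under $\mathbb P_0'$ and $\mathbb P_\beta'$. Given everything earlier, a feedback bit has the same law under both, unless the round is a probe of group $\beta$. The chain rule, data processing and Lemma 6(4) give

$$
\mathrm{KL}(\mathbb P_0'\,\|\,\mathbb P_\beta')\le\varepsilon^2\,\mathbb E_0'X_\beta .
$$

By the Markov and Pinsker inequalities,

$$
\mathbb P_\beta(\mathcal D_\beta)\le\frac{2\,\mathbb E_0'X_\beta}J+\sqrt{\frac{\mathbb E_0'X_\beta}{8J}} .
$$

Since $\sum_\beta\mathbb E_0'X_\beta\le JM/16$, concavity yields

$$
\frac1M\sum_\beta\mathbb P_\beta(\mathcal D_\beta)\le\frac18+\frac1{\sqrt{128}}<\frac14 .
$$

Fix a group $\beta$ with $\mathbb P_\beta(\mathcal D_\beta)\le1/4$.

**Combining the bounds.** With $\mathbb P_\beta$-probability at least $1/2$, neither $\mathcal S_\beta$ nor $\mathcal D_\beta$ occurs. There are then two cases.

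- If $X>G$, then $uX/2\ge uJM/32$.
- Otherwise $X_\beta<J/2$, so at least $J/4$ cells of group $\beta$ have size at least $b$ and are never probed. Then $\varepsilon uZ_\beta\ge ub\sqrt J/8$.

The integrand in (4) is nonnegative, so $R_\beta\ge\frac u{64}\min\{JM,b\sqrt J\}$.

The sum defining $R_\beta$ lies in $[-T,T]$. By Lemma 7, its expectation in the true game is at least $R_\beta-2$. Some realization of the construction attains at least this average. That realization fixes a class containing $\pi_\beta$ and an adversary. The theorem follows from (3) and $u\ge1/(3m+2)$. ∎

## 12 Proof of Corollary 9

Let $\kappa=2/\eta$, and choose

$$
B=\lceil(\ln T)^\kappa\rceil,\qquad h=\Big\lfloor\frac{2\ln T}{7\ln B}\Big\rfloor .
$$

All estimates below hold once $T$ exceeds a constant depending only on $\eta$. We have $h\ge1$ and $T^{2/7}/B<J\le T^{2/7}$. Since $75000h\le(\ln T)^2$ and $h\le2\ln T/(7\kappa\ln\ln T)$, we have $(75000h)^h\le T^{1/\kappa}$. Hence

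$$
p^{-h}\le(3D)^h\le JT^{\eta/2},\qquad b\ge\frac{T^{1-\eta/2}}{6J^2}\ge\frac{T^{3/7-\eta/2}}6\ge32 .
$$

It follows that

$$
b\sqrt J\ge\frac{T^{1-\eta/2}}{6J^{3/2}}\ge\frac{T^{4/7-\eta/2}}6,\qquad JM\ge J^2\ge\frac{T^{4/7}}{B^2}\ge T^{4/7-\eta/2}.
$$

Theorem 8 gives

$$
\mathrm{Reg}\ge\frac{T^{4/7-\eta/2}}{1920\,m}-2\ge\frac{T^{4/7-\eta}}m-2 .
$$

Finally, $\lambda\le3\ln(QT)$, so $6002\,hB\lambda\le(\ln T)^{\kappa+2}\ln(QT)$. Take $C=\kappa+2$. ∎

## 13 Proof of Corollary 10

Choose $\eta\in(0,1/4)$ with $\alpha<4/7-\eta$, and let $C$ be as in Corollary 9. Give the learner the bound $\bar N$ defined by $\ln\bar N=(\ln T)^{C+3}$. For large $T$ it makes at most $Q=\lfloor T^{\ln T}\rfloor$ queries, and $\ln(QT)\le(\ln T)^3$.

Corollary 9 then provides a class of size at most $\bar N$ on which its regret is at least $T^{4/7-\eta}/m-2$. For large $T$ this exceeds $T^\alpha\operatorname{poly}(\log\bar N,\log T)$. ∎
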